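# The Sample-Optimal Bandwidth for Kernel Distribution Function Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandwidth selectors for kernel distribution function estimators are often judged against the bandwidth that minimizes the error for the sample at hand. We ask how much this benchmark gains over the empirical distribution function. The error is the Cramér–von Mises loss or its empirical version, and the kernel is a fixed bounded symmetric density with compact support.

We find the limit law of the gain for every continuous distribution. The gain is of the same order as the error itself if and only if there is a density $f$ such that $f^{3/2}$ is absolutely continuous with a square integrable derivative. Uniformly over all continuous distributions, the expected gain is asymptotically at most the fraction $3/(4\pi^2)\approx7.6\%$ of the risk. The same bound therefore holds for every data-driven bandwidth. The only fixed distributions that attain it are the hyperbolic secant distributions.

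The gain comes from a mean zero cross-product, which also governs cross-validation on disjoint subsets. Under the same condition on $f$, and with a training fraction bounded away from 0 and 1, we characterize the families of splits for which the rescaled selected bandwidth is equivalent to the asymptotically optimal one. Two complementary halves are enough. Independent random splits succeed if and only if their number is of larger order than $n^{1/3}$.

**AMS subject classification:** Primary 62G05; Secondary 62G20, 62G30.

**Keywords and phrases:** Distribution function; oracle bandwidth; Cramér–von Mises loss; hyperbolic secant distribution; data splitting.

## 1 Introduction

A kernel distribution function estimator (KDFE) improves on the empirical distribution function (EDF) by a small amount. For a smooth distribution and a nonnegative kernel, the best nonrandom bandwidth is of order $n^{-1/3}$. It removes a term of order $n^{-4/3}$ from a risk of order $n^{-1}$ (Azzalini, 1981; Swanepoel, 1988). Selectors that estimate this bandwidth were given by Altman and Léger (1995), Bowman, Hall and Prvan (1998) and Tenreiro (2006).

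The simulations of Altman and Léger use a second benchmark, the bandwidth that minimizes the error actually committed on each sample. We call it the sample-optimal bandwidth. No selector can do better, so its performance is the limit of what bandwidth selection can achieve. In this paper we ask how much it gains, and for which distributions it gains the most.

We work with the losses of Altman and Léger, with weight function 1, and with a fixed bounded symmetric kernel density of compact support. We show that the relative gain in expected error converges for every continuous distribution. The limit does not depend on the kernel. It is 7.06% for the normal distribution, 7.5% for the logistic and 0 for the uniform. It never exceeds $3/(4\pi^2)$, and this bound holds uniformly over all continuous distributions.

Uniformity cannot be obtained from a Taylor expansion. For a rough distribution, or one that changes with $n$, the bias might point in different directions at different bandwidths, and each direction would give a new chance to cancel sampling error. The main step of the proof rules this out. We show that a small bias at one bandwidth determines the shape of the integrated bias at all smaller bandwidths.

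Altman and Léger also suggested comparing a KDFE with an EDF computed from a disjoint subset of the data. They set the idea aside, partly because a mean zero cross-product might disturb the selection. This is the same kind of term that produces the gain above, and we determine exactly when it is harmful. For distributions with a nonzero limiting gain, and training fractions bounded away from 0 and 1, all that matters is how evenly the observations are used for training.

Section 2 contains the limit law of the gain and the uniform bound. Section 3 describes the sample-optimal bandwidth itself, and Section 4 treats disjoint subsets. Related work is discussed in Section 5. The proofs are collected in an appendix.

## 2 The gain of the sample-optimal bandwidth

Let $X_1,\dots,X_n$ be independent with continuous distribution function $F$. Throughout we assume that

$$k \text{ is a bounded symmetric probability density vanishing outside } [-1,1]. \tag{A.1}$$

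Let $K$ be the distribution function of $k$. The KDFE is

$$\hat F_h(x)=n^{-1}\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right).$$

Its limit $\hat F_0$ as $h\downarrow0$ is the EDF, with the midpoint value at each jump. Let $d(h)$ denote either of

$$ISE(h)=\int[\hat F_h(x)-F(x)]^2\,dF(x),\qquad ASE(h)=n^{-1}\sum_{i=1}^n[\hat F_h(X_i)-F(X_i)]^2 .$$

In both cases the law of $d(0)$ does not depend on $F$, and $nE\,d(0)\to1/6$. We study the normalized gain

$$\Gamma_n=n\Big[d(0)-\inf_{h\ge0}d(h)\Big].$$

We call $F$ *regular* if

$$F \text{ has a density } f \text{ with } f^{3/2} \text{ locally absolutely continuous on } \mathbb R \text{ and } (f^{3/2})'\in L^2(\mathbb R). \tag{A.2}$$

Such a density is bounded and uniformly continuous. For regular $F$ put

$$D_3=\int_{f>0}(f')^2f=\frac49\int[(f^{3/2})']^2,\qquad v^2=\operatorname{Var}f^2(X_1),\qquad \sigma_F^2=\frac{v^2}{4D_3}.$$

All three numbers are positive. If $F$ is not regular, put $\sigma_F^2=0$. Let $N$ be a standard normal variable with distribution function $\Phi$. Write $x_+$ and $x_-$ for the positive and negative parts of $x$.

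**Theorem 1** *Under (A.1), for every continuous $F$, the gain $\Gamma_n$ converges in distribution to $\sigma_F^2N_+^2$, and*

$$\frac{E\inf_hd(h)}{E\,d(0)}\to1-3\sigma_F^2 .$$

Thus (A.2) is necessary and sufficient for a first order gain. Even when it holds, there is no such gain on about half of all samples. Table 1 gives some values.

| Distribution | $\sigma_F^2$ | Relative gain $3\sigma_F^2$ |
|---|---|---|
| Hyperbolic secant | $1/(4\pi^2)$ | 7.60% |
| Logistic | $1/40$ | 7.50% |
| Normal | $3^{3/2}(5^{-1/2}-1/3)/(8\pi)$ | 7.06% |
| Cauchy | $17/(80\pi^2)$ | 6.46% |
| Laplace | $1/60$ | 5.00% |
| Uniform, exponential | $0$ | 0 |

Table 1: Limiting gain of the sample-optimal bandwidth over the EDF.

Our main result is that the first row cannot be exceeded, even if $F$ is allowed to depend on $n$.

**Theorem 2** *Assume (A.1), and let $F$ range over all continuous distribution functions. For every $x>0$,*

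$$\lim_{n\to\infty}\sup_FP_F(\Gamma_n\ge x)=1-\Phi(2\pi\sqrt x),$$

*and*

$$\lim_{n\to\infty}\inf_F\frac{E_F\inf_hd(h)}{E_F\,d(0)}=1-\frac3{4\pi^2}.$$

*Moreover, $\sigma_F^2\le1/(4\pi^2)$, with equality if and only if $F$ is a hyperbolic secant distribution, that is, $F(x)=(2/\pi)\arctan e^{c(x-\mu)}$ for some $c>0$ and $\mu\in\mathbb R$.*

**Remark 1** It follows that every data-driven bandwidth $\tilde h$ satisfies

$$E_F\,d(\tilde h)\ge\Big[1-\frac3{4\pi^2}-o(1)\Big]E_F\,d(0),$$

where the $o(1)$ depends on neither $F$ nor the selector. The constant is sharp for selectors too. One can minimize $d$ as if $F$ were a given hyperbolic secant distribution, and this attains the bound when the guess is right. That is an instance of superefficiency. Since the EDF is asymptotically minimax (Millar, 1979), no selector has a first order gain uniformly in $F$.

## 3 The size of the sample-optimal bandwidth

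For regular $F$ we use the notation of Altman and Léger:

$$A_2=\int x^2k(x)\,dx,\qquad V_2=\int K(1-K)\int f^2,\qquad B_3=\tfrac14A_2^2D_3,\qquad h_{opt}=\Big(\frac{V_2}{4B_3n}\Big)^{1/3}.$$

Let

$$\xi_n=n^{-1/2}\sum_{i=1}^n[f^2(X_i)-Ef^2(X_1)],$$

which is asymptotically $N(0,v^2)$. Lemma 5 in the appendix shows that the leading terms of $d(h)-d(0)$ are

$$B_3h^4-V_2h/n-\tfrac12A_2h^2n^{-1/2}\xi_n .$$

The last term is the cross-product of the bias and the error of the EDF. It has mean zero, but at $h_{opt}$ it is of order $n^{-7/6}$ and dominates the other two. Smoothing therefore helps when the sample is too concentrated in regions of high density, and hurts in the opposite case.

**Theorem 3** *Assume (A.1) and (A.2). With probability tending to 1, $d$ has a minimizer on $[0,\infty)$. Any minimizer $\hat h$ satisfies*

$$n^{1/2}\hat h^2=\frac{(\xi_n)_+}{A_2D_3}+o_p(1),\qquad \frac1{n^{1/2}\hat h}=\frac{A_2(\xi_n)_-}{V_2}+o_p(1).$$

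*If $\tilde h$ is any random bandwidth with $n^{1/2}\tilde h\to\infty$ and $n^{1/4}\tilde h\to0$ in probability, then $P\{d(\tilde h)<d(0)\}\to1/2$.*

So $\hat h$ is of order $n^{-1/4}$ or of order $n^{-1/2}$, each with limiting probability $1/2$.

**Remark 2** Sarda (1993) and Altman and Léger restrict their theory to bandwidths in $[C_1n^{-a},C_2n^{-b}]$ with $1/4<b\le a<1/2$. In our setting, the unrestricted minimizer lies outside any such interval with probability tending to 1.

This affects the statistic

$$\left|\frac{ASE(\tilde h)-1/(6n)}{ASE(\hat h)-1/(6n)}-1\right|,$$

whose weighted version Altman and Léger use to assess a selector $\tilde h$. If $\tilde h=o_p(n^{-1/4})$, Lemma 5 gives $n[ASE(\tilde h)-ASE(\hat h)]=\Gamma_n+o_p(1)$, while the denominator is $O_p(1/n)$. For regular $F$ the statistic therefore does not tend to 0, even when $\tilde h=h_{opt}$.

## 4 Cross-validation on disjoint subsets

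Consider a family of $m$ subsets $S$ of $\{1,\dots,n\}$, each of size $r$, with repetitions allowed. Both $m$ and $r$ may depend on $n$. We assume that

$$\rho=r/n \text{ is bounded away from 0 and 1.} \tag{A.3}$$

Let $\hat F_h^S$ be the KDFE computed from $S$, and let $F_n^{S^C}$ be the usual EDF of the remaining observations. Averaging the criterion suggested by Altman and Léger over the family gives

$$DS(h)=\operatorname{ave}_S\;n^{-1}\sum_{i=1}^n[\hat F_h^S(X_i)-F_n^{S^C}(X_i)]^2 .$$

A minimizer $\hat h_{DS}$ over $[0,\infty)$ is aimed at samples of size $r$. We therefore rescale it and consider

$$t_n=\rho^{1/3}\hat h_{DS}/h_{opt}.$$

Let $\pi_l$ be the fraction of the subsets that contain $l$. We measure the imbalance of the family by $\tau$, where

$$z_l=\frac{\pi_l-\rho}{\rho(1-\rho)},\qquad \tau^2=n^{-1}\sum_{l=1}^nz_l^2 .$$

Finally, put $\lambda_n=\rho^{2/3}n^{1/6}\tau$ and $s=v[A_2/(V_2^2D_3)]^{1/3}$.

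**Theorem 4** *Assume (A.1)–(A.3). Then $DS$ has a minimizer with probability tending to 1, and the following hold.*

*(a) For nonrandom families, $t_n\to1$ in probability if and only if $n^{1/6}\tau\to0$.*

*(b) For nonrandom families with $\liminf\lambda_n>0$, the variable $(t_n^2-1/t_n)/\lambda_n$ converges in distribution to $N(0,s^2)$.*

*(c) If the $m$ subsets are drawn uniformly, independently of each other and of the data, then $t_n\to1$ in probability if and only if $m/n^{1/3}\to\infty$.*

**Remark 3** For even $n$, a half sample and its complement give $\tau=0$. So two evaluations and the factor $2^{-1/3}$ yield a consistent estimator of $h_{opt}$, with no pilot bandwidth. More generally, for fixed $V$ the training sets of $V$ equal folds give $\tau=0$. If one of these $V$ splits is omitted, $\tau$ is bounded away from 0. Part (b) then shows that the selected bandwidth is of order $n^{-1/4}$ or $n^{-1/2}$. The same is true of a single split.

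**Remark 4** The proof shows that (b) also holds for $t_n=\hat h/h_{opt}$, with $\lambda_n=n^{1/6}$. The two orders in Theorem 3 thus separate slowly. For normal data and the quadratic kernel, $s\approx0.58$, and $sn^{1/6}$ is only about 1.8 at $n=1000$. One should not expect to see two distinct groups of bandwidths in simulations of that size.

## 5 Discussion

In density estimation, under the usual smoothness conditions, the bandwidths minimizing the integrated squared error and its mean are asymptotically equivalent (Hall and Marron, 1987). Distribution functions are known to behave differently. The closest earlier work is that of Bowman, Hall and Prvan (1998). Besides proving second order optimality of their cross-validation rule, they study optimal data-based bandwidths and obtain results with no counterpart for densities. Tenreiro (2003) studies the integrated squared error under automatic bandwidths.

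For smooth $F$, the two orders in Theorem 3 and the form of the limit in Theorem 1 can be read off a formal expansion, and we claim no priority for them in that case. To our knowledge, the necessary and sufficient condition in Theorem 1, the uniform bound and its extremal distribution in Theorem 2, and Theorem 4 are new.

First order gains of another kind were found by Chacón, Monfort and Tenreiro (2014). They use signed kernels that have no bias when the characteristic function of $F$ has bounded support. The gain studied here uses nonnegative kernels, and is due to the bias. Its size is limited because the bias of a symmetric kernel integrates to zero against $dF$. The constant $1/(4\pi^2)$ is accordingly the largest eigenvalue of the centered Brownian bridge, familiar from the statistic of Watson (1961).

Balanced and random splits were compared by Shao (1993) for linear model selection, and by Arlot and Lerasle (2016) for density estimation. In the oracle inequalities of the latter, replacing $V$ folds by $V$ random splits costs at most a logarithmic factor in a remainder term. In Theorem 4 the same replacement changes the order of the selected bandwidth, because the competing estimators agree to first order. Bayle, Janson and Mackey (2026) describe a related difficulty for confidence intervals that compare nearly identical procedures.

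Our results are asymptotic, and we give no rate in Theorem 2. At moderate $n$, the second order gain, of relative order $n^{-1/3}$, need not be small compared with 7.6%. The bound is also specific to the weight function 1 and to a kernel fixed in advance. We have not determined what can be gained when the kernel too is chosen after seeing the error.

## 6 Appendix

Write $X_i=F^{-1}(U_i)$, with the same uniform variables $U_i$ for all $F$. Let $\alpha_n$ be their empirical process and let $T_n=\sup|\alpha_n|$. By Dvoretzky, Kiefer and Wolfowitz (1956), $P(T_n>x)\le Ce^{-2x^2}$. Note that

$$0\le\Gamma_n\le nd(0)\le T_n^2. \tag{6.1}$$

For functions on $\mathbb R$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(dF)$. For functions on $[0,1]$ they refer to Lebesgue measure. We write $\|g\|_n^2=n^{-1}\sum g^2(X_i)$. In Lemmas 1–3, constants $C$ depend only on $k$. Later they may also depend on $F$ and on the bounds in (A.3).

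Put $\psi(t)=1-K(|t|)$ and $G_h(z)=-\operatorname{sgn}(z)\psi(z/h)$. Then $\hat F_h(x)-\hat F_0(x)=n^{-1}\sum_jG_h(x-X_j)$, and the bias of $\hat F_h(x)$ is $b_h(x)=\int G_h(x-z)\,dF(z)$. Since $G_h$ is odd,

$$y_h(x):=\int_{-\infty}^xb_h\,dF=\iint_{z<x<z'}\psi\Big(\frac{z'-z}h\Big)\,dF(z)\,dF(z'). \tag{6.2}$$

Thus $y_h=Y_h(F)$, where $Y_h(u)=\int_0^ub_h(F^{-1}(u'))\,du'$. The function $Y_h$ is nonnegative, vanishes at 0 and 1, and satisfies $\|Y_h'\|=\|b_h\|$. Set $b_0=0$ and $Y_0=0$.

The first lemma takes the place of a Taylor expansion. Its use of repeated convolution is a quantitative form of a standard proof of the theorem of Choquet and Deny (1960).

**Lemma 1** *There is a nondecreasing function $\epsilon$, depending only on $k$ and with $\epsilon(0+)=0$, for which the following holds. Let $F$ be continuous and $h>0$, and put $\delta=\|b_h\|$ and $w_h(x)=[F(x+h)-F(x-h)]/2$. Then*

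*(a) $\sup_xw_h(x)\le C\delta^{1/2}$;*

*(b) $|y_{ah}(x)-\tfrac14A_2a^2w_h(x)^2|\le\delta\,\epsilon(\delta)$ for all $x$ and all $0<a\le1$.*

**Proof:** By rescaling, take $h=1$, and write $w=w_1$. Let $c=1/(4\sup k)$, so that $\psi(c)\ge1/4$. Suppose an interval of length $c$ has probability $p$, and let $x$ divide it into two parts of equal probability. By (6.2), $p^2/16\le y_1(x)\le\delta$. Covering an interval of length 2 by such intervals proves (a).

Next, $F_1=F+b_1$ is a distribution function. If $b_1(x_0)=\eta>0$, then $F(x_0)+\eta\le1$, and $b_1(x)\ge F(x_0)+\eta-F(x)$ for $x\ge x_0$. Hence $\delta^2\ge\eta^3/3$. Negative values are treated in the same way. This gives the classical bound $\sup|b_1|\le(3\delta^2)^{1/3}$.

Let $k_j$ be the $j$-fold convolution of $k$. Let $F_j=k_j*F$, with density $f_j$. Convolution with $k$ does not increase the supremum norm, so $\sup|F_j-F|\le j(3\delta^2)^{1/3}$. By (a), $f_1\le C\delta^{1/2}$. Since $f_{j+1}=k_j*f_1$,

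$$\sup_{x,\,|t|\le1}|f_{j+1}(x+t)-f_{j+1}(x)|\le C\delta^{1/2}\gamma_j,\qquad \gamma_j=\sup_{|t|\le1}\int|k_j(z+t)-k_j(z)|\,dz .$$

The standardized densities of sums of independent variables with a common density and finite variance converge in $L^1$ to the normal density (Prokhorov, 1952). Therefore $\gamma_j\to0$.

Take $j=\lceil\delta^{-1/12}\rceil$ and $\theta=\delta^{1/2}(\delta^{1/12}+\gamma_j)$. Then $|F(x+t)-F(x)-tf_{j+1}(x)|\le C\theta$ for $|t|\le1$. The cases $t=\pm1$ give $|w-f_{j+1}|\le C\theta$. Hence

$$|F(x+t)-F(x)-tw(x)|\le C\theta\qquad\text{for all } x \text{ and } |t|\le1. \tag{6.3}$$

By (6.2), $y_a(x)=\int_0^1k(t)\Pi(at)\,dt$, where $\Pi(\ell)=\int_{x-\ell}^x[F(z+\ell)-F(x)]\,dF(z)$. For $\ell\le1$, part (a) and two applications of (6.3) give

$$\begin{aligned}\Pi(\ell)&=w(x)\int_{x-\ell}^x(z+\ell-x)\,dF(z)+O(\delta^{1/2}\theta)\\&=w(x)\int_0^\ell[F(x)-F(x-t)]\,dt+O(\delta^{1/2}\theta)=\tfrac12w(x)^2\ell^2+O(\delta^{1/2}\theta).\end{aligned}$$

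Since $\int_0^1t^2k(t)\,dt=A_2/2$ and $\theta/\delta^{1/2}\to0$ as $\delta\to0$, part (b) follows. ∎

**Lemma 2** *There are numbers $\epsilon_n\to0$ and events, depending only on the $U_i$ and with probability tending to 1, on which the following holds. For every continuous $F$ and every nondecreasing $H:\mathbb R\to[0,1]$, each of $\|H-F\|$ and $\|H-F\|_n$ is at most $1+\epsilon_n$ times the other plus $2n^{-3/4}$.*

**Proof:** Divide $(0,1)$ into $\nu=\lceil n^{3/4}\rceil$ equal intervals $I_1,\dots,I_\nu$. By Bernstein's inequality, with probability tending to 1 each of them contains between $(1-n^{-1/10})n/\nu$ and $(1+n^{-1/10})n/\nu$ of the $U_i$.

Let $\phi(u)=H(F^{-1}(u))-u$. For $u\in I_j$ and $u'\in I_{j+1}$ we have $\phi(u)\le\phi(u')+2/\nu$. Thus $(\phi-2/\nu)_+$ is bounded on $I_j$ by $\inf_{I_{j+1}}\phi_+$, and it vanishes on $I_\nu$. Likewise $(-\phi-2/\nu)_+$ is bounded on $I_{j+1}$ by $\inf_{I_j}\phi_-$, and it vanishes on $I_1$.

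Square and sum over the intervals. The norm of $(|\phi|-2/\nu)_+$ under either the uniform or the empirical measure is then at most $1+\epsilon_n$ times the norm of $\phi$ under the other. The triangle inequality completes the proof. ∎

**Lemma 3** *Let*

$$M_n=\sup_{h\ge0}\big\{-2\langle\alpha_n,\sqrt nY_h'\rangle-\|\sqrt nY_h'\|^2\big\}. \tag{6.4}$$

*The supremum may be restricted to those $h$ with $\sqrt n\|b_h\|\le2T_n$. Moreover, $\Gamma_n-M_n\to0$ in probability, uniformly over continuous $F$.*

**Proof:** For $h>0$,

$$\sqrt n[\hat F_h(x)-F(x)]=\sqrt nb_h(x)+\int\alpha_n(F(x-th))k(t)\,dt, \tag{6.5}$$

and the integral is bounded by $T_n$. If $\sqrt n\|b_h\|>2T_n$, then $ISE(h)>ISE(0)$ and the expression in (6.4) is negative.

Let $\omega_n$ be the modulus of continuity of $\alpha_n$ at $C(T_n/\sqrt n)^{1/2}$. It does not depend on $F$, and it tends to 0 in probability. For the remaining $h$, Lemma 1(a) shows that the integral in (6.5) is within $\omega_n$ of $\alpha_n(F(x))$. Hence $\inf_h\sqrt{n\,ISE(h)}$ is within $\omega_n$ of $\inf_h\|\alpha_n+\sqrt nY_h'\|$, and both are at most $T_n$.

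Since $n\,ISE(0)=\|\alpha_n\|^2$, this proves the lemma for $ISE$. Lemma 2, applied to all $\hat F_h$ with $h\ge0$, transfers it to $ASE$. ∎

**Lemma 4** *Let $F$ be regular. If $\chi$ is bounded, odd and zero outside $[-1,1]$, then*

$$\Big\|\int\chi\Big(\frac{\cdot-z}h\Big)\,dF(z)\Big\|\le Ch^2\sup|\chi| .$$

*As $h\to0$, $\|h^{-2}b_h-\tfrac12A_2f'\|\to0$. Moreover, $f^2=Z_F(F)$, where $Z_F(u)=2\int_0^uf'(F^{-1}(u'))\,du'$, and $Z_F(1)=0$.*

**Proof:** At $x$, the integral equals $h\int\chi(t)[f(x-th)-f(x)]\,dt$. For $a,a'\ge0$ we have $\sqrt a\,|a-a'|\le|a^{3/2}-a'^{3/2}|$. Hence, for $|t|\le1$,

$$\sqrt{f(x)}\,|f(x-th)-f(x)|\le2h\,g^*(x),$$

where $g^*$ is the Hardy–Littlewood maximal function of $(f^{3/2})'$. Since $g^*\in L^2(\mathbb R)$, this proves the first claim.

Now take $\chi=G_1$, for which $-\int t\chi(t)\,dt=A_2/2$. The density is differentiable at almost every point where it is positive, so the second claim follows by dominated convergence.

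It implies that $h^{-2}Y_h\to A_2Z_F/4$ uniformly, and so $Z_F(1)=0$. On the other hand, (6.2) and the continuity of $f$ give $h^{-2}y_h(x)\to A_2f^2(x)/4$. Hence $f^2=Z_F(F)$. ∎

Lemma 1(a) shows that $\|b_h\|$ is bounded away from 0 whenever $h$ is. Together with Lemma 4 this gives, for regular $F$,

$$\sup\{h:\|b_h\|\le R_nn^{-1/2}\}=O_p(n^{-1/4})\quad\text{whenever } R_n=O_p(1). \tag{6.6}$$

**Proof of Theorems 1 and 2:** For an absolutely continuous $Z$ on $[0,1]$ with $Z(0)=Z(1)=0$ and $Z'\in L^2$, put $\sigma^2(Z)=\operatorname{Var}Z(U_1)/\|Z'\|^2$, with $\sigma^2(0)=0$. If $F$ is regular, then $\sigma_F^2=\sigma^2(Z_F)$. This is positive because $Z_F$ is continuous and not constant.

*Step 1: regular $F$.* By (6.6), we may restrict (6.4) to $h\le n^{-1/5}$. Put $t=A_2\sqrt nh^2/4$. Integration by parts gives $-\langle\alpha_n,Z_F'\rangle=\xi_n$, and $\|Z_F'\|^2=4D_3$. By Lemma 4, the expression in (6.4) is

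$$2t\xi_n-4D_3t^2+o(1)(tT_n+t^2),$$

uniformly on this range. Therefore $M_n=(\xi_n)_+^2/(4D_3)+o_p(1)$. By Lemma 3, $\Gamma_n\to\sigma_F^2N_+^2$ in distribution.

*Step 2: an arbitrary sequence of distributions.* Let $F$ depend on $n$ in any way, and fix $R>0$. The function $h\mapsto\|b_h\|$ is continuous, with limit 0 at 0 and limit $12^{-1/2}$ at infinity. So for large $n$ the set $\mathcal H_n=\{h\ge0:\sqrt n\|b_h\|\le R\}$ has a largest element $h_n>0$. Put $Z_n=\sqrt nY_{h_n}$. By Lemma 1(b),

$$\sup_{h\le h_n}\sup_u\big|\sqrt nY_h(u)-(h/h_n)^2Z_n(u)\big|\le2R\,\epsilon(R/\sqrt n)\to0. \tag{6.7}$$

Since $\|Z_n'\|\le R$, every subsequence has a further subsequence along which $Z_n$ converges uniformly. The limit $Z$ is nonrandom, nonnegative and absolutely continuous, with $Z(0)=Z(1)=0$ and $Z'\in L^2$. We work along such a subsequence. By Skorokhod's representation, we may suppose that $\alpha_n$ converges uniformly to a Brownian bridge $\beta$, almost surely.

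Let $M_n^R$ be the supremum in (6.4) over $\mathcal H_n$. Fix a sample path, and consider any $h_n'\in\mathcal H_n$ such that $(h_n'/h_n)^2\to t$ along a further subsequence. By (6.7), $\sqrt nY_{h_n'}\to tZ$ uniformly. The derivatives are bounded in $L^2$, so they converge weakly to $tZ'$. The norm is weakly lower semicontinuous, and hence

$$\limsup M_n^R\le\sup_{t\ge0}\{-2t\langle\beta,Z'\rangle-t^2\|Z'\|^2\}\quad\text{a.s.}$$

The variable $-\langle\beta,Z'\rangle$ is normal with mean 0 and variance $\operatorname{Var}Z(U_1)$. So the right side has the law of $\sigma^2(Z)N_+^2$. Also $M_n=M_n^R$ unless $2T_n>R$. Along the subsequence we therefore have, for $x>0$,

$$\limsup P(M_n\ge x)\le P\{\sigma^2(Z)N_+^2\ge x\}+Ce^{-R^2/2}, \tag{6.8}$$

with an absolute constant $C$.

*Step 3: $F$ fixed and not regular.* We show that every limit $Z$ in Step 2 is zero. Suppose not. By Lemma 1(a), $h_n\to0$. Let $c_n=h_n(A_2\sqrt n/4)^{1/2}$. By Lemma 1(b),

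$$c_n\,w_{h_n}(x)/h_n\to Z(F(x))^{1/2}\quad\text{uniformly in } x .$$

Now $w_h/h$ is the density of $F$ convolved with the uniform law on $[-h,h]$. Integrating over an interval $[x,x']$ gives

$$c_n[F(x')-F(x)+o(1)]\to\int_x^{x'}Z(F(z))^{1/2}\,dz .$$

On a long enough interval, both $F(x')-F(x)$ and the right side are positive. So $c_n$ tends to some $c\in(0,\infty)$, and $F$ has the continuous density $f=Z(F)^{1/2}/c$.

For $\eta>0$, the function $(f^2+\eta)^{3/4}$ is locally absolutely continuous. Its derivative is bounded in absolute value by $c^{-2}|Z'(F)|f^{1/2}$, taken as 0 where $f=0$. This bound belongs to $L^2(\mathbb R)$ and does not depend on $\eta$. Letting $\eta\to0$ shows that $F$ is regular, a contradiction.

Thus $Z=0$ in (6.8). Since $R$ is arbitrary, $M_n$ and $\Gamma_n$ tend to 0 in probability. By (6.1), convergence in distribution implies convergence of means, both here and in Step 1. This proves Theorem 1.

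*Step 4: the bound.* Since $Z(0)=Z(1)$, expansion in a Fourier series gives Wirtinger's inequality $\sigma^2(Z)\le1/(4\pi^2)$. For nonconstant $Z$, equality holds exactly when $Z(u)=a_0+a_1\cos2\pi u+a_2\sin2\pi u$. If also $Z\ge0$ and $Z(0)=0$, this means that $Z$ is a positive multiple of $\sin^2\pi u$.

Hence $\sigma_F^2=1/(4\pi^2)$ if and only if $F'$ is a positive multiple of $\sin\pi F$. The distribution functions that solve this equation are the hyperbolic secant distributions, and they are regular.

Insert Wirtinger's inequality in (6.8), let $R\to\infty$, and use Lemma 3 and the continuity of $\Phi$. Since the sequence of distributions was arbitrary,

$$\limsup_n\sup_FP_F(\Gamma_n\ge x)\le1-\Phi(2\pi\sqrt x).$$

By (6.1) we may integrate this over $x>0$, which gives $\limsup_n\sup_FE_F\Gamma_n\le1/(8\pi^2)$. By Theorem 1, a hyperbolic secant distribution attains both bounds in the limit. Dividing by $nE\,d(0)\to1/6$ completes the proof of Theorem 2. ∎

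We treat Theorems 3 and 4 together. Let $\Delta(h)$ be $DS(h)-DS(0)$ for a nonrandom family, or else $d(h)-d(0)$. In the second case put $r=n$ and $\rho=z_l=\tau=1$. In both cases let

$$\zeta=n^{-1}\sum_lz_l[f^2(X_l)-Ef^2(X_1)],\qquad \kappa(h)=h^4+h/n+n^{-3/2}.$$

**Lemma 5** *Let $F$ be regular, and in the case of $DS$ assume (A.3). Uniformly in $0\le h\le n^{-1/5}$,*

$$\Delta(h)=B_3h^4-V_2h/r-\tfrac12A_2h^2\zeta+o_p\big(\kappa(h)+\tau h^2n^{-1/2}\big).$$

**Proof:** For $DS$, put $a_j^S=I(j\in S)/\rho$ and $c_j^S=I(j\notin S)/(1-\rho)$. For $ASE$, use a single $S$ with $a_j^S=1$ and $c_j^S=0$. Write

$$G_{ij}=G_h(X_i-X_j),\qquad J_{il}=I(X_l\le X_i)-F(X_i).$$

The quantity that is squared in the criterion equals

$$n^{-1}\sum_{j\ne i}a_j^SG_{ij}+n^{-1}\sum_{l\ne i}(a_l^S-c_l^S)J_{il}+O(1/n),$$

and only the first term depends on $h$. By the Cauchy–Schwarz inequality, $\Delta=Q_1+2Q_2+O(Q_1^{1/2}/n)$, where

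$$Q_1=n^{-3}\sum_i\sum_{j,l\ne i}p_{jl}G_{ij}G_{il},\qquad Q_2=n^{-3}\sum_i\sum_{j,l\ne i}q_{jl}G_{ij}J_{il}.$$

Here $p_{jl}=\operatorname{ave}_Sa_j^Sa_l^S$ and $q_{jl}=\operatorname{ave}_Sa_j^S(a_l^S-c_l^S)$. These weights are bounded, and

$$\sum_{j,l}p_{jl}=n^2,\qquad\sum_jp_{jj}=\sum_jq_{jj}=n^2/r,\qquad\sum_jq_{jl}=nz_l .$$

For $ISE$, the average over $i$ in the expressions for $ASE$ is replaced by integration against $dF$. The calculations below then apply with all components that involve $X_i$ omitted.

*Means.* For distinct indices, $EG_{ij}G_{il}=\|b_h\|^2$ and $EG_{ij}J_{il}=0$. For the terms with $j=l$, as $h\to0$,

$$E[G_{ij}^2+2G_{ij}J_{ij}]=-E\Big[\{\psi(1-\psi)\}\Big(\frac{X_1-X_2}h\Big)\Big]-2\langle b_h,F\rangle=-V_2h+o(h).$$

By Lemma 4, $E(Q_1+2Q_2)=B_3h^4-V_2h/r+o(\kappa)$ and $EQ_1=O(\kappa)$.

*Fluctuations.* Apply the Hoeffding decomposition to each summand with distinct $i,j,l$. Fix a nonempty subset $A$ of these three positions. Components with different index sets are orthogonal. So the total contribution of the components of type $A$ has root mean square at most $Cn^{-|A|/2}$ times that of the conditional expectation of the summand given $X_A$.

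We bound these conditional expectations using $\sup_x\int|G_h(x-z)|\,dF(z)\le Ch$ and $\|b_h\|\le Ch^2$.

- Consider $G_{ij}G_{il}$. Given one variable, the conditional expectation is $b_h^2$ or $\int G_h(x-\cdot)b_h(x)\,dF(x)$. Both have root mean square $O(h^3)$, the second by the Cauchy–Schwarz inequality. Given two variables $X,X'$, it is bounded by $ChI(|X-X'|\le2h)$, with root mean square $O(h^{3/2})$.

- Consider $G_{ij}J_{il}$. The conditional expectation is zero unless $l\in A$, and we set aside the case $A=\{l\}$. Given $X_i,X_l$ it is $b_h(X_i)J_{il}$. Given $X_j,X_l$ it is $-b_h(X_j)J_{jl}+O\{hI(|X_j-X_l|\le h)+h^2\}$. Both have root mean square $O(h^{3/2})$.

- Every summand has root mean square $O(h^{1/2})$. This covers $|A|=3$. It also shows that the centered terms with $j=l$ contribute $O(n^{-3/2}h^{1/2})$.

Let $L(h)$ be any one of these contributions, other than the one set aside. Its root mean square is at most

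$$C(n^{-1/2}h^3+n^{-1}h^{3/2}+n^{-3/2}h^{1/2})\le Ch^{1/2}\kappa(h).$$

The function $L$ is locally Lipschitz on $(0,\infty)$, and $L(0+)=0$. Almost everywhere, $h\,\partial G_h(z)/\partial h=\chi(z/h)$ with $\chi(t)=-tk(t)$. This function is bounded, odd and zero outside $[-1,1]$. By Lemma 4 it satisfies the bounds used for $G_h$, so the same estimate holds for $hL'(h)$. Since $\kappa$ is increasing,

$$E\sup_{h\le n^{-1/5}}\frac{|L(h)|}{\kappa(h)}\le\int_0^{n^{-1/5}}\frac{E|L'(h)|}{\kappa(h)}\,dh\le C\int_0^{n^{-1/5}}h^{-1/2}\,dh\to0 .$$

In particular $Q_1=O_p(\kappa)$ uniformly. Since $\kappa\ge n^{-3/2}$, it follows that $Q_1^{1/2}/n=o_p(\kappa)$.

*The remaining component.* The component of $Q_2$ with $A=\{l\}$ is $\langle b_h,e\rangle+O(h^2/n)$, where

$$e(x)=n^{-1}\sum_lz_l[I(X_l\le x)-F(x)].$$

We have $E\|e\|^2=\tau^2/(6n)$, and Lemma 4 gives $\langle f',e\rangle=-\zeta/2$. Hence $\langle b_h,e\rangle=-A_2h^2\zeta/4+o_p(\tau h^2n^{-1/2})$, uniformly in $h\le n^{-1/5}$. ∎

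**Proof of Theorems 3 and 4:** We first locate the minimizers. If $d(h)\le d(0)$, then (6.5) shows that $\|b_h\|$ (for $ISE$) or $\|b_h\|_n$ (for $ASE$) is at most $2T_n/\sqrt n$.

For $DS$, let $F_n^S$ be the EDF of the observations in $S$, and let

$$\eta_n^2=\operatorname{ave}_S\big(\sup|F_n^S-F|+\sup|F_n^{S^C}-F|\big)^2 .$$

Then $E\eta_n^2=O(1/n)$. The triangle inequality gives $DS(0)^{1/2}\le\eta_n$ and $DS(h)^{1/2}\ge\|b_h\|_n-\eta_n$. So $\Delta(h)\le0$ implies $\|b_h\|_n\le2\eta_n$.

In all cases, Lemma 2 with $H=F+b_h$ and (6.6) give $\sup\{h:\Delta(h)\le0\}=O_p(n^{-1/4})$. Since $\Delta$ is continuous, with probability tending to 1 minimizers exist and lie in the range of Lemma 5.

Put $h_r=\rho^{-1/3}h_{opt}$ and $\Lambda=A_2rh_r\zeta/V_2$. Lemma 5 becomes

$$\Psi(t):=\frac{r\Delta(th_r)}{V_2h_r}=\frac{t^4}4-t-\frac{\Lambda t^2}2+o_p(t^4+t+\lambda_nt^2+n^{-1/6}), \tag{6.9}$$

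uniformly for $th_r\le n^{-1/5}$. The variable $\Lambda$ has mean 0 and variance $s^2\lambda_n^2$. If $\liminf\lambda_n>0$, then $n\tau^2\to\infty$. Since $f$ and the $z_l$ are bounded, Lindeberg's theorem then gives $\Lambda/\lambda_n\to N(0,s^2)$ in distribution.

Let $t_n$ minimize $\Psi$. By passing to subsequences, it is enough to consider two cases.

Suppose first that $\lambda_n$ is bounded, so that $\Lambda=O_p(1)$. The polynomial in (6.9) has derivative $t(t^2-1/t-\Lambda)$. It thus has a unique minimum on $[0,\infty)$, at the positive root of $t^2-1/t=\Lambda$. The quartic term shows that $t_n=O_p(1)$, and the remainder is uniformly small on bounded sets. Hence

$$t_n^2-1/t_n=\Lambda+o_p(1). \tag{6.10}$$

Suppose next that $\lambda_n\to\infty$. Then $|\Lambda|/\lambda_n$ is bounded away from 0 and infinity in probability, and $\Lambda=O_p(n^{1/6})$. On the event $\Lambda>0$,

$$\Lambda^{-2}\Psi(u\Lambda^{1/2})=u^4/4-u^2/2+o_p(1+u^4).$$

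On the event $\Lambda<0$,

$$|\Lambda|\,\Psi(u/|\Lambda|)=[1+o_p(1)]\frac{u^4}{4|\Lambda|^3}+\frac{u^2}2-u+o_p(1+u^2).$$

In both displays, bounded values of $u$ correspond to $h=O_p(n^{-1/4})$ and so lie in the range of (6.9). In both, the minimizing $u$ tends to 1 in probability. Therefore

$$t_n=[1+o_p(1)]\Lambda^{1/2}\ \text{ on }\{\Lambda>0\},\qquad t_n=[1+o_p(1)]/|\Lambda|\ \text{ on }\{\Lambda<0\}. \tag{6.11}$$

For the loss $d$ we have $\lambda_n=n^{1/6}$ and $\zeta=\xi_n/\sqrt n$. Substitution in (6.11) gives the two formulas of Theorem 3. For $\tilde h$ as in that theorem, Lemma 5 gives

$$\Delta(\tilde h)=-\tfrac12A_2\tilde h^2n^{-1/2}[\xi_n+o_p(1)],$$

which is negative with limiting probability $1/2$.

Part (b) of Theorem 4 follows from (6.10) and (6.11). If $\lambda_n\to0$, then (6.10) gives $t_n\to1$ in probability. Otherwise (b) applies along a subsequence and excludes this convergence. This proves (a).

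For (c), write $z_l=\operatorname{ave}_Sz_l^S$, where $z_l^S=[I(l\in S)-\rho]/[\rho(1-\rho)]$. Each subset has $n^{-1}\sum_l(z_l^S)^2=1/[\rho(1-\rho)]$. For two independent subsets,

$$n^{-1}\sum_lz_l^Sz_l^{S'}=\frac{|S\cap S'|-n\rho^2}{n\rho^2(1-\rho)^2}.$$

This has variance $O(1/n)$, and mean zero given either subset. The terms for different unordered pairs of draws are therefore uncorrelated, and

$$m\rho(1-\rho)\tau^2=1+O_p(n^{-1/2}).$$

Pass to subsequences along which this converges almost surely, and condition on the subsets. If $m/n^{1/3}\to\infty$, part (a) gives $t_n\to1$. If not, $\lambda_n$ is bounded away from 0 along a subsequence, and part (b) excludes $t_n\to1$. ∎
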